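# Converting Online Pairwise Learning Algorithms into Pointwise Forecasters

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pointwise forecaster assigns a label distribution to each single input, and predicts for a pair by the Bayes rule for two independent labels. We show that every online pairwise learning algorithm with bounded predictions, and a convex loss bounded on their range, can be converted into such a forecaster on the same i.i.d. sample. With $k$ labels and any reducing function, the expected generalization error summed over $T$ rounds increases by $O(\sqrt{T\log k})$. For Lipschitz, strongly convex losses it increases by $O(\log k)$, uniformly in $T$. In the worst case over reducing functions, the unavoidable increase is $\Theta(\min\{T,\log k\})$ for the least squares loss, and $\Theta(\sqrt{T\log k})$ for the hinge loss when $T\le k\le T^{O(1)}$. For ranking and metric learning with arbitrary real labels, the upper bounds hold with $k=T$, given $T$ extra labels. For these two tasks, and for finite label sets, we also construct one sequence of forecasts that competes with a Reproducing Kernel Hilbert Space (RKHS) for all convex losses at once. For losses attaining their minima, its averaged predictions converge at the rate $O((\log T/T)^{\beta/(\beta+1)})$, where $\beta$ is the approximation exponent.

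**Keywords:** Learning theory; Online learning; Pairwise learning; Plug-in rule; Reducing function

## 1 Introduction

In classification and regression, the best prediction at an input $x\in X$ is determined by the conditional distribution $\rho(\cdot|x)$ of its label $y\in Y$. One may therefore learn a *forecast* $p(\cdot|x)$ of the label and act as if it were correct. The resulting predictor is called a plug-in rule.

In pairwise learning, a predictor $f:X^2\to\mathbb R$ suffers the loss $V(r(y,y'),f(x,x'))$ on two samples. Here the *reducing function* $r$ combines the two labels [15]. A forecast again has a plug-in rule, which minimizes the expected loss for independent labels $y\sim p(\cdot|x)$ and $y'\sim p(\cdot|x')$. Such rules are very special functions on $X^2$, as the standard tasks show.

1. For least squares regression with $r(y,y')=y-y'$, the rule is the difference of the two forecast means.

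2. For metric learning, $r(y,y')$ is $1$ if $y=y'$ and $-1$ otherwise. The rule is a function of
$$d_p(x,x')=1-\sum_y p(y|x)p(y|x'),\tag{1.1}$$
which is symmetric and satisfies the triangle inequality.

3. For ranking with two classes, $r(y,y')=\operatorname{sign}(y-y')$ and the hinge loss, the rule orders the inputs by the forecast probability of the higher class.

Much of the theory of pairwise learning concerns general functions on $X^2$, in both the batch setting [8] and the online setting [14, 15, 22, 23]. Lin, Lei, Zhang and Zhou [15] analyze an online kernel algorithm with general convex losses and obtain slower rates than in pointwise learning. They close by discussing the relation between the two kinds of learning. Least squares with $r=y-y'$ is a pointwise problem in disguise, while the structure of the problem for other losses, notably in metric learning, is left open.

The optimal pairwise predictor is always the plug-in rule of $\rho(\cdot|x)$. This observation yields learning rates when $\rho(\cdot|x)$ can be estimated [1, 25]. A pairwise algorithm, however, can perform well when $\rho(\cdot|x)$ is far too complicated to estimate. Can it then achieve something that no pointwise forecaster can?

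In this paper we show that its advantage is controlled by the information in a single label. We give a conversion that uses the pairwise algorithm as a black box and assumes no smoothness or capacity condition. For $k$ labels, bounded predictions and a bounded loss, its total price over $T$ rounds is $O(\sqrt{T\log k})$. For Lipschitz, strongly convex losses the price is $O(\log k)$, however long the algorithm runs. We prove matching worst-case lower bounds for the least squares loss, and for the hinge loss when $T\le k\le T^{O(1)}$. In particular, with exponentially many labels, pairwise predictors can keep a constant advantage in every round. Finally, when $r$ takes finitely many values, we show that the forecasts can be learned before the loss is chosen.

The upper bounds rest on a one-sample estimator that turns a comparison of two pairwise risks into a linear test of the forecast. The lower bounds use labels that predict a relation between two inputs while revealing almost nothing useful about either one.

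## 2 Main Results with Discussions

This section describes the conversion, its optimality, and the version for all losses. Section 3 contains the proofs.

Let $X$ be a separable metric space and $Y$ a Borel subset of $\mathbb R$. Finite label sets are identified with subsets of $\mathbb R$. The samples $z_t=(x_t,y_t)$ are drawn independently from a Borel probability measure $\rho$ on $Z=X\times Y$ with marginal $\rho_X$. All functions are measurable.

Let $S=r(Y\times Y)$, and let $V:S\times\mathbb R\to\mathbb R_+$ be convex in its second variable. The generalization error is
$$\mathcal E(f)=\mathcal E^V(f)=\int_Z\int_Z V(r(y,y'),f(x,x'))\,d\rho(z)\,d\rho(z').$$
Its minimizer $f_\rho^V$ is assumed to exist wherever it is mentioned. We write $\|\cdot\|_2$ for the norm of $L^2(\rho_X\times\rho_X)$.

**Definition 2.1.** *Fix $B>0$. For a distribution $\pi$ on $S$, let $a_V(\pi)$ be the smallest minimizer of $\int V(s,a)\,d\pi(s)$ over $a\in[-B,B]$. A forecast $p$ is a Markov kernel from $X$ to $Y$. Let $\pi_p(x,x')$ be the law of $r(y,y')$ for independent $y\sim p(\cdot|x)$ and $y'\sim p(\cdot|x')$. The plug-in rule of $p$ is*
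$$f_p(x,x')=a_V(\pi_p(x,x')).$$

An *online pairwise algorithm* produces $g_t:X^2\to[-B,B]$ from $z_1,\dots,z_{t-1}$ and possibly independent randomness. If each $V(s,\cdot)$ has a minimizer in $[-B,B]$, truncation to this interval does not increase the error, so unconstrained algorithms such as that of [15] are covered. A *pointwise algorithm* produces forecasts $p_t$ from the same information. The *price* of replacing the first by the second is
$$\mathcal P_T=\sum_{t=1}^T\mathbb E\left[\mathcal E(f_{p_t})-\mathcal E(g_t)\right].$$

**Algorithm 1.** *Start from a forecast $p_1$ and a step size $\eta>0$. In round $t$, form the test function*
$$\varphi_t(z,z')=V(r(y,y'),f_{p_t}(x,x'))-V(r(y,y'),g_t(x,x')).\tag{2.1}$$
*After receiving $z_t$, set*
$$u_t(z)=\varphi_t(z,z_t)+\int_Y\varphi_t((x_t,y'),z)\,p_t(dy'|x_t),\qquad p_{t+1}(dy|x)\propto e^{\eta u_t(x,y)}\,p_t(dy|x).\tag{2.2}$$

Computing $p_t(\cdot|x)$ at a new input takes $2(t-1)$ evaluations of the predictors $g_j$. Once the forecasts of some inputs are known, no pair of them needs a further evaluation.

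**Assumption 2.2.** *For some $M,H>0$,*
$$V(s,a)\le M\qquad\text{for all }s\in S,\ |a|\le B,\tag{2.3}$$
$$\int_X\mathrm{KL}\big(\rho(\cdot|x)\,\|\,p_1(\cdot|x)\big)\,d\rho_X(x)\le H,\tag{2.4}$$
*where $\mathrm{KL}$ is the Kullback–Leibler divergence.*

If $|Y|=k\ge2$ and $p_1$ is uniform, then (2.4) holds with $H=\log k$ for every $\rho$. If $p_1$ is the marginal law of the label, the left side of (2.4) is the mutual information between input and label.

Our main result bounds the price of Algorithm 1.

**Theorem 2.3.** *Under Assumption 2.2, the following hold for every reducing function and every online pairwise algorithm.*

*(I) If $\eta=M^{-1}\sqrt{H/(2T)}$, then*
$$\mathcal P_T\le 2M\sqrt{2HT}.$$
*Moreover, with probability at least $1-\delta$,*
$$\sum_{t=1}^T[\mathcal E(f_{p_t})-\mathcal E(g_t)]\le 2M\sqrt{2HT}+4M\sqrt{2T\log(1/\delta)}.$$

*(II) Suppose that each $V(s,\cdot)$ is $L$-Lipschitz and $\alpha$-strongly convex on $[-B,B]$. If $\eta=\alpha/(4L^2)$, then for all $T$,*
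$$\mathcal P_T\le 4L^2H/\alpha .$$

*(III) Suppose that each $V(s,\cdot)$ is $L$-Lipschitz on $[-B,B]$, and that for some $c>0$ and $\vartheta\in(0,1]$,*
$$\|f-f_\rho^V\|_2^2\le c\,\big(\mathcal E(f)-\mathcal E(f_\rho^V)\big)^{\vartheta}\qquad\text{for all }f:X^2\to[-B,B].\tag{2.5}$$
*If $\epsilon_T=(cL^2H/T)^{1/(2-\vartheta)}$ and $\eta=\epsilon_T^{1-\vartheta}/(12cL^2)$, then*
$$\frac1T\sum_{t=1}^T\mathbb E\left[\mathcal E(f_{p_t})-\mathcal E(f_\rho^V)\right]\le\frac2T\sum_{t=1}^T\mathbb E\left[\mathcal E(g_t)-\mathcal E(f_\rho^V)\right]+19\,\epsilon_T .$$

Condition (2.5) is the usual source of fast rates. For metric learning with the hinge loss, it follows from Tsybakov's noise condition [25]. Batch algorithms are covered by taking $g_t=g$ in every round.

**Corollary 2.4.** *Let $|Y|=k\ge 2$ and assume (2.3). Let $g:X^2\to[-B,B]$ be the output of any algorithm on an independent sample. Run Algorithm 1 with $g_t=g$, uniform $p_1$ and the step size of (I). If $\tau$ is uniform on $\{1,\dots,T\}$, then*
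$$\mathbb E\,\mathcal E(f_{p_\tau})\le\mathbb E\,\mathcal E(g)+2M\sqrt{2\log k/T}.$$
*With the conditions and step size of (II), the last term can be replaced by $4L^2\log k/(\alpha T)$.*

To state optimality, take $B=1$ and define
$$\Pi_V(k,T)=\sup_{X,\ r,\ (g_t)}\ \inf_{(p_t)}\ \sup_\rho\ \mathcal P_T .$$
Here $|Y|=k$, the function $r$ takes values in $[-1,1]$, $(g_t)$ ranges over online pairwise algorithms, and $(p_t)$ ranges over all pointwise algorithms. The pointwise algorithm may thus be tailored to both $r$ and $(g_t)$.

**Theorem 2.5.** *There are absolute constants $c_0>0$ and $T_0$ such that the following hold.*

*(I) For the least squares loss $V(s,a)=(s-a)^2$, all $k\ge2$ and all $T\ge1$,*
$$c_0\min\{T,\log k\}\le\Pi_V(k,T)\le32\min\{T,\log k\}.$$

*(II) For the hinge loss $V(s,a)=\max\{0,1-sa\}$ and all $k\ge T\ge T_0$,*
$$\tfrac1{32}\sqrt{T\log T}\le\Pi_V(k,T)\le6\sqrt{T\log k}.$$

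We next construct forecasts without knowing the loss. Suppose that $|S|=m$ with $2\le m<\infty$. Let $K$ be a Mercer kernel on $X^2$ with RKHS $\mathcal H_K$, and suppose that $\|K_{(x,x')}\|_K\le\kappa$. Put
$$\Phi(x,x')=2^{-1/2}\big(1,K_{(x,x')}/\kappa\big)\in\mathbb H:=\mathbb R\oplus\mathcal H_K .$$

Let $\Gamma$ be the set of distributions on $S$ whose entries are multiples of $1/T$. Fix a rounding map into $\Gamma$ that changes each entry by at most $1/T$. Let $\mathcal C$ consist of the sets $\{\pi\in\Gamma:\sum_sc_s\pi_s<0\}$ with $c\in\mathbb R^S$, and note that $\Gamma\in\mathcal C$. For $I=S\times\mathcal C$ and $W\in\mathbb H^I$, define
$$\Lambda(W)=\frac1\eta\log\sum_{i\in I}\exp\sqrt{1+\eta^2\|W_i\|^2}.$$

**Algorithm 2.** *Start from $p_1$ and $W_1=0$. In round $t$, let $\bar\pi_t(x,x')$ be the rounding of $\pi_{p_t}(x,x')$. For $i=(s,C)\in I$, put*
$$\Psi_{t,i}(z,z')=\big(\mathbf 1\{r(y,y')=s\}-\bar\pi_{t,s}(x,x')\big)\,\mathbf 1_C(\bar\pi_t(x,x'))\,\Phi(x,x').$$
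*Receive two fresh samples $z_t,z_t'$. Apply (2.2) with $\varphi_t=\sum_i\langle\nabla_i\Lambda(W_t),\Psi_{t,i}\rangle$, and set $W_{t+1}=W_t+\Psi_t(z_t,z_t')$.*

For a loss $V$ and a bound $B$ chosen afterwards, let $f_t^V=a_V(\bar\pi_t)$ be the rounded plug-in rule. In terms of the one-sided derivatives $V'_\pm$ in the second variable, set
$$L_V=\max_{s\in S}\sup_{|a|\le B}|V'_\pm(s,a)|,\qquad \varepsilon_V=\max_{s\in S}\max\{0,\,V'_-(s,-B),\,-V'_+(s,B)\}.$$
Thus $\varepsilon_V=0$ when each $V(s,\cdot)$ has a minimizer in $[-B,B]$. For the logistic loss with $S\subseteq\{-1,0,1\}$ and $B=\log T$, we have $L_V\le1$ and $\varepsilon_V\le1/T$.

**Theorem 2.6.** *Let $r$ take $m$ values and assume (2.4). Run Algorithm 2 with $\eta=\sqrt{G/T}$, where $G=H+2m^2\log(T+1)$. There is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le9\sqrt{G/T}$ such that, simultaneously for all convex losses $V$, all $B>0$ and all $f\in\mathcal H_K$,*
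$$\frac1T\sum_{t=1}^T\mathcal E^V(f_t^V)-\mathcal E^V(f)\le\big(9mL_V\,\Xi+\varepsilon_V\big)\big(B+\kappa\|f\|_K\big).\tag{2.6}$$

If $|Y|=k$, we may take $r$ injective, so that $m=k^2$. The same forecasts then serve all reducing functions as well.

For explicit rates, recall the approximation error
$$\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\left\{\mathcal E^V(f)-\mathcal E^V(f_\rho^V)+\lambda\|f\|_K^2\right\}.$$

**Corollary 2.7.** *In the setting of Theorem 2.6, let $V$ be any convex loss with $\varepsilon_V=0$ and $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for some $\beta\in(0,1]$. Then $\bar f^V=\frac1T\sum_tf_t^V$ satisfies*
$$\mathbb E\left[\mathcal E^V(\bar f^V)-\mathcal E^V(f_\rho^V)\right]=O\Big((\log T/T)^{\frac{\beta}{\beta+1}}\Big).$$

Condition (2.4) can be removed for the usual reducing functions. Draw $T\ge2$ extra labels. Let $Qy$ be the largest of them not exceeding $y$, or the smallest of them if there is none. The *quantized* algorithms use the labels $Qy_t$ (and $Qy_t'$), start from the uniform distribution on the set of extra labels, and take $H=\log T$.

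**Proposition 2.8.** *Suppose that all functions $r(\cdot,y)$ and $r(y,\cdot)$ have total variation at most $v$. Then the following hold for the quantized algorithms, without condition (2.4).*

*(I) Assume (2.3), and that $V(\cdot,a)$ is $L_1$-Lipschitz on $S$ for $|a|\le B$. Under their respective conditions, the bounds in expectation of Theorem 2.3 hold with $6L_1v\log(eT)$ added in (I) and (II), and $6L_1v\log(eT)/T$ added in (III).*

*(II) If $S$ is finite and its points are at least $d_S$ apart, Theorem 2.6 holds with $2v\log(eT)/(d_ST)$ added to the bound on $\mathbb E\,\Xi$. Corollary 2.7 is unchanged.*

We have $v\le2$ for ranking, $v\le4$ for metric learning, and $v\le\operatorname{diam}Y$ for $r=y-y'$. For example, imposing the triangle inequality costs little in metric learning, whatever the number of classes.

**Corollary 2.9** (Metric learning)**.** *Let $r$ be the reducing function of metric learning and $V(s,a)=\max\{0,1+sa\}$. From any $g:X^2\to\mathbb R$ and $2T$ samples, one can construct a symmetric $d:X^2\to[0,1]$ satisfying the triangle inequality such that*
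$$\mathbb E\,\mathcal E\big(2\cdot\mathbf 1\{d>1/2\}-1\big)\le\mathcal E(g)+O\big(\sqrt{\log T/T}\big).$$
*The implied constant is absolute.*

**Discussions.** We first compare with known reductions. For least squares with $r=y-y'$, the optimal predictor is a difference of regression functions [23]. In bipartite ranking, a preference function can be turned into an ordering of a given finite set [5], and randomized QuickSort does so without labels and without increasing the expected ranking loss [2]. In that special case, [2] is stronger than Theorem 2.3. The plug-in bounds in [1] for ranking and [25] for metric learning rely on approximating the true conditional probabilities. We know of no earlier reduction that applies to general losses and reducing functions and competes with an arbitrary pairwise algorithm.

Next we compare rates. For losses whose derivative grows with exponent $q$, the rate in [15] is $O(T^{-\beta/(q+1+2\beta)}\log T)$. Corollary 2.7 has the exponent $\beta/(\beta+1)$ of pointwise learning [16], with no growth condition and no knowledge of $\beta$. It concerns a different algorithm, an averaged predictor and a finitely valued $r$. For one Lipschitz loss, the rate $T^{-1/2}$ against a fixed comparator is already attained in [14, 22]. What Theorem 2.6 adds is that pointwise forecasts attain it, up to logarithms, for all convex losses at once. Guarantees of this kind are called omniprediction [11, 18]. The kernel omnipredictors of [9] predict edges of graphs, but issue a separate forecast for each pair.

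Several ingredients come from earlier work. Comparing losses under a simulated distribution is the idea of loss outcome indistinguishability [10]. Building the simulator by successive corrections goes back to [12, 20]. Halfspace tests appear in decision calibration [24], and exponential weights and potentials are standard [7]. The tests in these works are linear in the distribution. Ours are quadratic, and (2.2) is designed to handle this while keeping the two labels independent.

A Bayesian relative of Theorem 2.3 is the pinning lemma [17, 19], by which a few observations make the remaining labels nearly pairwise independent on average. Its connection with mirror descent is developed in [4]. Its sharpness was shown with spin glasses in [13], which suggested the model in Section 3.4. Dependence between labels does not by itself prove Theorem 2.5, because a pointwise algorithm may report any forecast, including one designed to encode $g_t$.

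## 3 Proofs

We begin with an estimate for the update (2.2), which is used for both algorithms. For a measure $\nu$ on $Z$, write $\nu^2\varphi=\iint\varphi\,d\nu\,d\nu$. Let
$$\nu_t(dx,dy)=\rho_X(dx)\,p_t(dy|x)$$
be the distribution simulated by $p_t$. We denote by $\mathbb E_t$ the expectation conditional on everything determined before the samples of round $t$ arrive.

### 3.1 Bounding pairwise tests

**Lemma 3.1.** *Assume (2.4). Let $\varphi_t$ and $b_t$ be uniformly bounded functions, determined before $z_t$ arrives, with $|\varphi_t(z,z')|\le b_t(x,x')$. Then the update (2.2) satisfies*
$$\sum_{t=1}^T\mathbb E\left[\rho^2\varphi_t-\nu_t^2\varphi_t\right]\le\frac H\eta+2\eta\sum_{t=1}^T\mathbb E\|b_t\|_2^2 .$$

*Proof.* Put $\zeta_t=\int u_t\,d(\rho-\nu_t)$. Since $z_t$ has law $\rho$ and is independent of the past,
$$\mathbb E_t\zeta_t=\big((\rho-\nu_t)\otimes\rho\big)\varphi_t+\big(\nu_t\otimes(\rho-\nu_t)\big)\varphi_t=\rho^2\varphi_t-\nu_t^2\varphi_t.\tag{3.1}$$

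Let $H_t$ be the left side of (2.4) with $p_t$ in place of $p_1$. By (2.2),
$$H_{t+1}=H_t-\eta\int u_t\,d\rho+\int_X\log\left(\int_Ye^{\eta u_t(x,y)}p_t(dy|x)\right)d\rho_X(x).$$
We have $|u_t(x,y)|\le b_t(x,x_t)+b_t(x_t,x)$. Hoeffding's lemma, applied for each $x$, gives
$$H_{t+1}\le H_t-\eta\zeta_t+\frac{\eta^2}2\int_X\big(b_t(x,x_t)+b_t(x_t,x)\big)^2d\rho_X(x).$$
Since $H_1\le H$ and $H_{T+1}\ge0$, summation yields
$$\sum_{t=1}^T\zeta_t\le\frac H\eta+\eta\sum_{t=1}^T\int_X\big(b_t(x,x_t)^2+b_t(x_t,x)^2\big)\,d\rho_X(x).\tag{3.2}$$
Take expectations and use (3.1). □

### 3.2 From simulated error to generalization error

The plug-in rule is optimal under $\nu_t$. Lemma 3.1 transfers this property to $\rho$.

**Proposition 3.2.** *Under Assumption 2.2, suppose that each $V(s,\cdot)$ is $\alpha$-strongly convex on $[-B,B]$, where $\alpha=0$ is allowed. If $b_t$ bounds the test (2.1) as in Lemma 3.1, then*
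$$\mathcal P_T\le\frac H\eta+\sum_{t=1}^T\mathbb E\left[2\eta\|b_t\|_2^2-\frac\alpha2\|f_{p_t}-g_t\|_2^2\right].\tag{3.3}$$

*Proof.* For each $(x,x')$, the value $f_{p_t}(x,x')$ minimizes the $\alpha$-strongly convex function $a\mapsto\int V(s,a)\,d\pi_{p_t}(x,x')(s)$ on $[-B,B]$. Hence $\nu_t^2\varphi_t\le-\frac\alpha2\|f_{p_t}-g_t\|_2^2$. Also $\rho^2\varphi_t=\mathcal E(f_{p_t})-\mathcal E(g_t)$. Now apply Lemma 3.1. □

*Proof of Theorem 2.3.* For (I), take $b_t=M$ and $\alpha=0$ in (3.3). For the bound in probability, (3.2) gives $\sum_t\zeta_t\le2M\sqrt{2HT}$ surely, and (3.1) gives $\mathcal E(f_{p_t})-\mathcal E(g_t)\le\mathbb E_t\zeta_t$. Since $|\zeta_t|\le4M$, the Azuma–Hoeffding inequality bounds $\sum_t(\mathbb E_t\zeta_t-\zeta_t)$ by $4M\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.

For (II), take $b_t=L|f_{p_t}-g_t|$. The sum in (3.3) vanishes because $2\eta L^2=\alpha/2$.

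For (III), take the same $b_t$ and $\alpha=0$. Let $A$ and $A'$ be the averages over $t$ of the expected excess errors of $f_{p_t}$ and $g_t$. By (2.5), Jensen's inequality and (3.3),
$$A\le A'+\frac H{\eta T}+4\eta cL^2\big(A^\vartheta+A'^{\,\vartheta}\big).$$
For $u\ge0$ we have $u^\vartheta\le\epsilon_T^{\vartheta-1}(u+\epsilon_T)$. The choice of $\eta$ therefore gives
$$A\le A'+12\epsilon_T+\tfrac13(A+A'+2\epsilon_T),\tag{3.4}$$
and so $A\le2A'+19\epsilon_T$. □

### 3.3 Lower bound for the least squares loss

Two remarks apply to both lower bounds. First, $\Pi_V(k,T)$ is nondecreasing in $k$, since duplicating a label does not change the set of plug-in rules. Second, it suffices to bound the average of $\mathcal P_T$ under a prior on $\rho$. We let $g_t$ minimize the posterior expected error given $z_1,\dots,z_{t-1}$. Every round then contributes a nonnegative amount to this average, and contributes at least as much as it would with any fixed predictor in place of $g_t$.

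The construction uses Blom's key distribution scheme [6]. Let $X=\mathbb F_2^n$ with the uniform distribution, $N=2^n$ and $Y=X\times X$. Write $\chi(u,x)=(-1)^{u^\top x}$. For sign matrices $J_1,J_2$ indexed by $X^2$, define
$$r\big((a,u),(a',u')\big)=\tfrac12J_1(a,a')\chi(u,a')\chi(u',a)+\tfrac12J_2(a,a')\chi(u,a').\tag{3.5}$$
For the least squares loss, $f_p(x,x')$ is the mean of $\pi_p(x,x')$. The next lemma says that no forecast can reproduce the first term of (3.5) while averaging out the second.

**Lemma 3.3.** *For all large $n$ there are $J_1,J_2$ such that $\|f_p-J_1/2\|_2\ge1/6$ for every forecast $p$.*

*Proof.* Choose all entries of $J_1,J_2$ as independent uniform signs, and let $\epsilon=1/100$. Consider a sum
$$N^{-2}\sum_{e:\ \phi(e)\ne e}c_eJ_eJ_{\phi(e)},\tag{3.6}$$
where $e$ runs over the entries of one of the two matrices, $\phi(e)$ is an entry of either matrix, and $|c_e|\le1$. Both $\phi$ and $c$ are deterministic.

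In the graph with edges $\{e,\phi(e)\}$, every subgraph has at most as many edges as vertices, so the graph has a proper 3-colouring. Given the signs outside a colour class, the terms with $e$ in that class are independent and centred. By Hoeffding's inequality, (3.6) exceeds $\epsilon$ in modulus with probability at most $6\exp(-N^2\epsilon^2/18)$.

For a map $\sigma:X\to Y$ with $\sigma(x)=(a_x,u_x)$, put
$$w_\sigma(x)=\mathbf 1\{a_x=x\},\qquad\mu_\sigma(x,x')=w_\sigma(x)\chi(u_x,x').$$
For three maps $\sigma,\sigma',\sigma''$, let $R(x,x')=2r(\sigma(x),\sigma'(x'))$. Denote the average over $X^2$ by $\operatorname{av}$. We claim that $J_1,J_2$ can be chosen so that, for all triples,
$$\begin{aligned}
\big|\operatorname{av}(RJ_1)-\operatorname{av}\big(\mu_\sigma(x,x')\mu_{\sigma'}(x',x)\big)\big|&\le2\epsilon,\\
\big|\operatorname{av}(RJ_2\mu_{\sigma''})-\operatorname{av}\big(\mu_\sigma(x,x')\mu_{\sigma''}(x,x')w_{\sigma'}(x')\big)\big|&\le2\epsilon,\\
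\big|\operatorname{av}(J_1J_2\mu_{\sigma''})\big|&\le\epsilon.
\end{aligned}\tag{3.7}$$
Indeed, expand $R$ by (3.5). The subtracted averages collect exactly the terms in which an entry of $J_1$ or $J_2$ is multiplied by itself. What remains are five sums of the form (3.6). There are $N^{6N}$ triples, so a union bound proves the claim for large $N$.

Given $p$, draw $\sigma,\sigma',\sigma''$ independently, each with value at $x$ distributed as $p(\cdot|x)$. Then $\mathbb ER=2f_p$. Put
$$\mu=\mathbb E\mu_\sigma,\quad w=\mathbb Ew_\sigma,\quad h=2f_p-J_1,\quad b=\operatorname{av}\big(|\mu(x,x')|\,w(x')\big).$$
Since $|\mu(x',x)|\le w(x')\le1$, taking expectations in (3.7) gives
$$-\operatorname{av}(hJ_1)\ge1-b-2\epsilon,\qquad\operatorname{av}(hJ_2\mu)\ge\operatorname{av}\big(\mu(x,x')^2w(x')\big)-3\epsilon\ge b^2-3\epsilon.$$
Both left sides are at most $\|h\|_2$. As $\max\{1-b,b^2\}\ge(3-\sqrt5)/2>0.38$, we obtain $\|h\|_2\ge1/3$. □

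*Proof of Theorem 2.5 (I).* The upper bound follows from Theorem 2.3 (II) with $L=4$ and $\alpha=2$, and from the trivial bound $\mathcal P_T\le4T$.

For the lower bound, first let $n=\lfloor\log_4k\rfloor$ be large and use the reducing function of Lemma 3.3. Draw a uniformly random symmetric matrix $A\in\mathbb F_2^{n\times n}$, and give the input $x$ the label $(x,Ax)$. By symmetry of $A$,
$$r(y,y')=\tfrac12J_1(x,x')+\tfrac12J_2(x,x')\chi(Ax,x').$$
With $g=J_1/2$, it follows that
$$\mathcal E(f)-\mathcal E(g)=\|f-g\|_2^2-\operatorname{av}\big((f-g)\,J_2\,\chi(Ax,x')\big).\tag{3.8}$$

Let $U$ be the span of $x_1,\dots,x_{t-1}$. Given the sample, the law of $A$ is invariant under adding any symmetric matrix that vanishes on $U$. Suppose that $x,x'$ are linearly independent modulo $U$. Choose $e,e'\in U^\perp$ with $e^\top x=e'^\top x'=1$ and $e^\top x'=e'^\top x=0$. Adding $ee'^\top+e'e^\top$ to $A$ reverses the sign of $\chi(Ax,x')$, so this sign has conditional mean zero.

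The other pairs have measure at most $3\cdot2^{t-1-n}$, and $|f_{p_t}-g|\le3/2$. For $t\le n-9$, Lemma 3.3 and (3.8) give
$$\mathbb E[\mathcal E(f_{p_t})-\mathcal E(g)]\ge\frac1{36}-\frac92\cdot2^{-10}\ge\frac1{50}.$$
Thus $\Pi_V(k,T)\ge\min\{T,n-9\}/50$, which settles all sufficiently large $k$.

For the remaining $k$, a constant lower bound suffices. Take two equally likely inputs with fixed labels chosen as independent uniform signs, and let $r(y,y')=yy'$. The prior mean of $r$ is the $2\times2$ identity matrix, whereas $f_{p_1}$ has rank at most one. The first round therefore contributes at least $1/4$. □

### 3.4 Lower bound for the hinge loss

Let $N=16T$, choose $k_0=2^n$ with $N^{3/4}/2<k_0\le N^{3/4}$, and put
$$\gamma=\sqrt{\frac{\log k_0}{12N}}.$$
Take $Y=\mathbb F_2^n$ and $r=\chi$. Draw independent uniform labels $\sigma_1,\dots,\sigma_N$. For $i<j$, draw further independent signs $\epsilon_{ij}=\epsilon_{ji}$ of mean $\gamma$, and set
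$$J_{ij}=\epsilon_{ij}\,\chi(\sigma_i,\sigma_j),\qquad i\ne j.$$
A sample has input $(i,J)$ and label $\sigma_i$, with $i$ uniform on $\{1,\dots,N\}$. This defines a prior on $\rho$ under which $J$ is available to every algorithm. In round $t$, let
$$U_{ij}=\mathbb E[\chi(\sigma_i,\sigma_j)\mid J,z_1,\dots,z_{t-1}].$$

**Lemma 3.4.** *For large $T$, condition on the indices sampled before round $t$. If $i\ne j$ and neither has been sampled, then*
$$\mathbb E|U_{ij}-\gamma J_{ij}|\le2k_0^{-5/6}.$$

*Proof.* Let $\mathcal G$ be generated by all $\sigma_l$ with $l\ne i,j$ and all entries of $J$ other than $J_{ij}=J_{ji}$. Given $\mathcal G$, the labels $\sigma_i,\sigma_j$ are independent with laws $q_i,q_j$, where
$$q_i(y)\propto\prod_{l\ne i,j}\big(1+\gamma J_{il}\chi(y,\sigma_l)\big).$$
Put $w=\sum_{y,y'}q_i(y)q_j(y')\chi(y,y')$. Bayes' formula gives
$$\big|\mathbb E[\chi(\sigma_i,\sigma_j)\mid\mathcal G,J_{ij}]-\gamma J_{ij}\big|=\frac{(1-\gamma^2)|w|}{1+\gamma J_{ij}w}\le2|w|.$$
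The sample is determined by $\mathcal G$ and $J_{ij}$. By Jensen's inequality, it suffices to show $\mathbb E|w|\le k_0^{-5/6}$.

The shifted law $\tilde q_i(a)=q_i(\sigma_i+a)$ is proportional to $\prod_{l\ne i,j}(1+\gamma\epsilon_{il}\chi(a,\sigma_l))$, and similarly for $j$. Hence $(\tilde q_i,\tilde q_j)$ is independent of $(\sigma_i,\sigma_j)$. As functions of $(\sigma_i,\sigma_j)$, the variables $\chi(\sigma_i+a,\sigma_j+b)$ with $a,b\in Y$ are orthonormal. Writing $|\cdot|$ for the Euclidean norm, we get $\mathbb E[w^2\mid\tilde q_i,\tilde q_j]=|\tilde q_i|^2|\tilde q_j|^2$. By the Cauchy–Schwarz inequality and symmetry,
$$\mathbb E|w|\le\mathbb E|q_i|^2=\mathbb E\,q_i(\sigma_i)=\mathbb E\,\tilde q_i(0).$$

Factors with $\sigma_l=0$ cancel in $\tilde q_i$, so we omit them. Every other character $\chi(\cdot,\sigma_l)$ takes each sign equally often. By the inequality of arithmetic and geometric means, the normalizing sum of $\tilde q_i$ is at least $k_0(1-\gamma^2)^{N/2}$. The numerator at $a=0$ has mean at most $(1+\gamma^2)^N$. Since $\gamma^2\le1/2$,
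$$\mathbb E\,\tilde q_i(0)\le k_0^{-1}e^{2N\gamma^2}=k_0^{-5/6}.\qquad\square$$

*Proof of Theorem 2.5 (II).* The upper bound is Theorem 2.3 (I) with $M=2$.

On $[-1,1]$ the hinge loss equals $1-sa$. The plug-in rule is therefore a sign matrix $(a_{ij})$, equal to $1$ exactly where a matrix of rank at most $k_0$ is positive. We count the set $\mathcal S$ of such sign matrices as in [3].

Warren's theorem [21] states that $P$ real polynomials of degree at most $D$ in $l\le P$ variables have at most $(4eDP/l)^l$ sign patterns without zeros. Apply it to the $N^2$ polynomials $\langle\alpha_i,\alpha'_j\rangle-\theta$, with variables $\alpha_i,\alpha'_j\in\mathbb R^{k_0}$ and $\theta\in\mathbb R$. This gives
$$\log|\mathcal S|=O(Nk_0\log N)=o(N^2).$$
Given $\sigma$, the signs $J_{ij}$ with $i<j$ are independent, with means $\pm\gamma$. Hoeffding's inequality and a union bound yield
$$\mathbb E\max_{a\in\mathcal S}N^{-2}\sum_{i\ne j}a_{ij}J_{ij}\le\gamma+O\big(\sqrt{\log|\mathcal S|}/N\big)=o(1).\tag{3.9}$$

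Round $t$ contributes $\mathbb E\,N^{-2}\sum_{i,j}(|U_{ij}|-a_{ij}U_{ij})$ to the average price, and every summand is nonnegative. Keep only pairs of distinct unsampled indices. For these,
$$|U_{ij}|-a_{ij}U_{ij}\ge\gamma(1-a_{ij}J_{ij})-2|U_{ij}-\gamma J_{ij}|.$$
At most $2TN=N^2/8$ pairs contain a sampled index, and $1-a_{ij}J_{ij}\le2$. By (3.9) and Lemma 3.4, the round contributes at least
$$\gamma\left(\tfrac34-o(1)\right)-4k_0^{-5/6}.$$
This is at least $\gamma/2$ for large $T$, uniformly in $t\le T$, because $k_0^{-5/6}=O(N^{-5/8})=o(\gamma)$. Finally, $T^{3/4}\le k_0\le T\le k$ for large $T$, so
$$\Pi_V(k,T)\ge T\gamma/2\ge\tfrac1{32}\sqrt{T\log T}.\qquad\square$$

### 3.5 One sequence of forecasts for all convex losses

We use the following properties of $\Lambda$, verified in the appendix. Whenever $\|\Psi_i\|\le1$ for all $i$,
$$\max_i\|W_i\|\le\Lambda(W),\qquad\sum_i\|\nabla_i\Lambda(W)\|\le1,\qquad\Lambda(W+\Psi)\le\Lambda(W)+\sum_i\langle\nabla_i\Lambda(W),\Psi_i\rangle+\eta.\tag{3.10}$$
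Define
$$\Xi=\max_{i\in I}\Big\|\frac1T\sum_{t=1}^T\rho^2\Psi_{t,i}\Big\|.$$

**Lemma 3.5.** *Under the assumptions of Theorem 2.6, $\mathbb E\,\Xi\le9\sqrt{G/T}$.*

*Proof.* The class $\mathcal C$ has VC dimension at most $m$. Sauer's lemma gives $|\mathcal C|\le(|\Gamma|+1)^m\le(T+1)^{m^2}$. Hence $\eta\Lambda(0)=1+\log|I|\le G-H$.

We have $\|\Psi_{t,i}\|\le1$, so $|\varphi_t|\le1$. Under $\nu_t^2$, the conditional law of $r(y,y')$ is $\pi_{p_t}(x,x')$. Thus $\|\nu_t^2\Psi_{t,i}\|\le1/T$ and $\nu_t^2\varphi_t\le1/T$. By (3.10) and Lemma 3.1,
$$\mathbb E\max_i\|W_{T+1,i}\|\le\Lambda(0)+\sum_{t=1}^T\mathbb E\,\rho^2\varphi_t+\eta T\le\frac G\eta+3\eta T+1.$$

The vectors $\frac12(\rho^2\Psi_t-\Psi_t(z_t,z_t'))$ are martingale differences whose components have norm at most one. Apply (3.10) to their partial sums. The linear terms have mean zero, so
$$\mathbb E\max_i\Big\|\sum_{t=1}^T\rho^2\Psi_{t,i}-W_{T+1,i}\Big\|\le2\left(\frac G\eta+\eta T\right).$$
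Adding the two estimates gives $T\,\mathbb E\,\Xi\le8\sqrt{GT}+1\le9\sqrt{GT}$. □

Convexity makes these tests sufficient for every loss. Say that a function on $\Gamma$ *has weight at most $c$* if it is a nonnegative combination of the indicators $\mathbf 1_C$, $C\in\mathcal C$, with coefficients summing to at most $c$.

**Lemma 3.6.** *For every convex $V$ and $B>0$, there are subgradients $\xi_s(\pi)$ of $V(s,\cdot)$ at $a_V(\pi)$, for $s\in S$ and $\pi\in\Gamma$, such that*
$$\Big|\sum_s\pi_s\xi_s(\pi)\Big|\le\varepsilon_V.$$
*Moreover, $\xi_s+L_V$ has weight at most $2L_V$, and $(\xi_s+L_V)(a_V+B)$ has weight at most $4L_VB$.*

*Proof.* Order the pairs $\theta=(a,\lambda)\in[-B,B]\times[0,1]$ lexicographically. The subgradient
$$d_s(\theta)=(1-\lambda)V'_-(s,a)+\lambda V'_+(s,a)$$
is nondecreasing in $\theta$. Put $F_\pi=\sum_s\pi_sd_s$. Let $\theta(\pi)$ be the least $\theta$ with $F_\pi(\theta)\ge0$, or $(B,1)$ if there is none. The least element exists because $V'_+$ is right continuous and $d_s$ is continuous in $\lambda$. The first coordinate of $\theta(\pi)$ is $a_V(\pi)$.

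Set $\xi_s(\pi)=d_s(\theta(\pi))$. Since $V'_-$ is the left limit of $V'_+$, we have $F_\pi(\theta(\pi))=0$ unless $\theta(\pi)$ is $(-B,0)$ or $(B,1)$. In those two cases its modulus is at most $\varepsilon_V$.

For $\theta_0<(B,1)$,
$$\{\pi\in\Gamma:\theta(\pi)>\theta_0\}=\{\pi\in\Gamma:F_\pi(\theta_0)<0\}\in\mathcal C.$$
The map $\theta(\cdot)$ takes finitely many values on $\Gamma$. Summing successive increments shows that every nondecreasing function of $\theta(\pi)$ with values in $[0,c]$ has weight at most $c$. This applies to both functions in the statement. □

*Proof of Theorem 2.6.* Fix $t,z,z'$. Evaluate $a=a_V$ and $\xi_s$ at $\bar\pi_t(x,x')$, and write $f=f(x,x')$ and $r=r(y,y')$. The numbers $e_s=\mathbf 1\{r=s\}-\bar\pi_{t,s}(x,x')$ sum to zero. By convexity and Lemma 3.6,
$$V(r,a)-V(r,f)\le\xi_r(a-f)\le\sum_se_s(\xi_s+L_V)\big[(a+B)-(B+f)\big]+\varepsilon_V(B+\kappa\|f\|_K).$$
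Expand $\xi_s+L_V$ and $(\xi_s+L_V)(a+B)$ into indicators. The coefficients do not depend on $t$. By the reproducing property,
$$1=\langle(\sqrt2,0),\Phi(x,x')\rangle,\qquad B+f(x,x')=\langle\sqrt2\,(B,\kappa f),\Phi(x,x')\rangle.$$
After integration against $\rho^2$ and averaging over $t$, the sum over $s$ is therefore at most
$$\sqrt2\,m\,\Xi\,\big[4L_VB+2L_V(B+\kappa\|f\|_K)\big]\le9mL_V\,\Xi\,(B+\kappa\|f\|_K).$$
This proves (2.6), and Lemma 3.5 bounds $\mathbb E\,\Xi$. □

*Proof of Corollary 2.7.* Put $\delta=81mL_V\sqrt{G/T}$. Take expectations in (2.6), and use the convexity of $\mathcal E^V$ and the inequality $\delta\kappa\|f\|_K\le\lambda\|f\|_K^2+\kappa^2\delta^2/(4\lambda)$. The expected excess error is at most
$$\mathcal D(\lambda)+\delta B+\frac{\kappa^2\delta^2}{4\lambda}.$$
Choose $\lambda=\delta^{2/(1+\beta)}$. □

### 3.6 Real labels

*Proof of Proposition 2.8.* The extra labels divide $\mathbb R$ into open intervals. Let $\ell$ be the largest probability of one of these intervals under the law of $y$. By the quantile transform, $\ell$ is dominated by the largest spacing of $T$ uniform points in $[0,1]$. Hence
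$$\mathbb E\ell\le\frac1{T+1}\sum_{j=1}^{T+1}\frac1j\le\frac{\log(eT)}T.$$
The map $Q$ fixes the extra labels and sends each interval to one of its endpoints. So $\int|\psi(y)-\psi(Qy)|\,d\rho\le v\ell$ for every $\psi$ of total variation at most $v$. Changing one argument of $r$ at a time gives
$$\omega:=\iint|r(y,y')-r(Qy,Qy')|\,d\rho\,d\rho\le2v\ell.$$

Condition on the extra labels. The law $\rho^Q$ of $(x,Qy)$ has marginal $\rho_X$ and satisfies (2.4) with $H=\log T$. Proposition 3.2 and Lemma 3.5 thus apply to $\rho^Q$.

For (I), the errors under $\rho$ and $\rho^Q$ of any predictor with values in $[-B,B]$ differ by at most $L_1\omega$. Therefore (3.3) holds for $\rho$ with $4L_1v\log(eT)$ added. The proof of Theorem 2.3 goes through, and rearranging (3.4) multiplies the added term by $3/2$.

For (II), passing from $\rho^Q$ to $\rho$ changes $\Xi$ by at most the probability that $r(y,y')\ne r(Qy,Qy')$, which is at most $\omega/d_S$. The derivation of (2.6) from the definition of $\Xi$ is unchanged. □

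*Proof of Corollary 2.9.* Truncate $g$ to $[-1,1]$ and apply Proposition 2.8 (I) with $M=2$, $L_1=1$ and $v=4$. Take $d=d_{p_\tau}$ from (1.1), with $\tau$ uniform on $\{1,\dots,T\}$. The plug-in rule is $2\cdot\mathbf 1\{d>1/2\}-1$. Since $d(x,x')$ is the probability that two independent forecast labels differ, a union bound gives the triangle inequality. □

## 4 Conclusion

For bounded predictions and losses, finitely many labels and any reducing function, pointwise forecasts match every pairwise algorithm at a price that depends only logarithmically on the number of labels. For ranking and metric learning with real labels, the same holds with $\log T$ in place of $\log k$. For general reducing functions, the dependence on the labels cannot be removed.

Several questions remain. Our guarantees concern the average over rounds, or a randomly chosen round, and we do not prove them for the last forecast. For the hinge loss, Theorem 2.5 determines the price only when $T\le k\le T^{O(1)}$, and for a fixed number of labels the price may be smaller than $\sqrt T$. Theorem 2.6 requires a finitely valued reducing function, which excludes $r=y-y'$ with continuous labels. Finally, the description of $\mathcal D(\lambda)$ by function spaces, asked for in [15], is not addressed here.

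## A Appendix for Proving (3.10)

The first inequality follows by keeping one term of the sum defining $\Lambda$. For $\theta\in[0,1]$, put
$$h_i(\theta)=\sqrt{1+\eta^2\|W_i+\theta\Psi_i\|^2},\qquad\omega_i(\theta)=\frac{e^{h_i(\theta)}}{\sum_je^{h_j(\theta)}}.$$
Then $\nabla_i\Lambda(W)=\omega_i(0)\,\eta W_i/h_i(0)$ has norm at most $\omega_i(0)$. This gives the second inequality.

Differentiating $h_i^2$ shows that $|h_i'|\le\eta$ and $h_i'^2+h_ih_i''=\eta^2\|\Psi_i\|^2$. Since $h_i\ge1$, we have $h_i''\le\eta^2$. Hence
$$\frac{d^2}{d\theta^2}\Lambda(W+\theta\Psi)=\frac1\eta\left[\sum_i\omega_i\big(h_i''+h_i'^2\big)-\Big(\sum_i\omega_ih_i'\Big)^2\right]\le2\eta.$$
Taylor's formula gives the third inequality. □
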